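# Topology-Driven Goodness-of-Fit Tests Without a Cut-off Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** TopoTests compare the Euler characteristic curve (ECC) of a sample with its expectation in the supremum norm. Their theory covers radii of order $n^{-1/d}$, although the curve is defined for all radii. We determine the size of the supremum over all radii. For densities on $[0,1]^d$ in a sufficiently large Hölder ball of order $\beta\ge 0$, its worst-case root mean square has exact order $n^{\max\{1/2,\,(d-1)/(d+1+2\beta)\}}$. Suppose that the density also satisfies the standing assumption of TopoTests, namely convex support and uniform approximability by blocked functions. Then the cut-off can be removed from the limit theorem for the test statistic if $\beta\ge (d-3)/2$. For every smaller $\beta\ge0$ there is such a density for which the statistic diverges along a subsequence. In particular, the standing assumption alone suffices exactly in dimensions $d\le 3$.

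## 1 Introduction

A one-sample goodness-of-fit test decides whether independent observations $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ are compatible with a given distribution $F$. On the line, the Kolmogorov–Smirnov test takes the largest deviation of the empirical distribution function from its mean. The supremum runs over the whole line, so no window has to be chosen.

Dłotko, Hellmer, Stettner and Topolnicki [1] obtained a test in arbitrary dimension, the *TopoTest*, by using the Euler characteristic $\chi_r(X)$ of the Čech complex of radius $r$ instead. Their statistic is

$$
\Delta_n^T=\sup_{0\le t\le T}|Z_n(t)|,\qquad 
Z_n(t)=n^{-1/2}\big(\chi_{tn^{-1/d}}(X)-\mathbb E_F\,\chi_{tn^{-1/d}}(X)\big).
\tag{1}
$$

The theory in [1] keeps $T$ fixed and finite, and it rests on the fact that the critical value stays bounded as $n\to\infty$. In Algorithm 1 of [1], however, the supremum is written without an upper limit. That statistic, $\Delta_n^\infty$, is the true analogue of the Kolmogorov–Smirnov statistic. We ask whether it behaves like $\Delta_n^T$: *does the whole ECC stay within $O(\sqrt n)$ of its mean?*

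One might expect so, since the complex has few holes at large radii. But a single sample point can fill all of these holes at once. We show that the outcome depends on the dimension and on the smoothness of the density, with a sharp threshold at $(d-3)/2$ derivatives.

Section 1.1 collects the background. Section 2 develops the estimates for large critical simplices. Section 3 applies them to the test statistic and gives matching examples. Section 4 concludes.

### 1.1 Background

#### Tools from Computational Topology

For a finite set $Y\subset\mathbb R^d$, the Čech complex $\mathcal C_r(Y)$ consists of the nonempty subsets of $Y$ that fit in a closed ball of radius $r$. We write $\chi_r(Y)$ for its Euler characteristic. The Alpha complex gives the same curve.

An affinely independent set $\sigma$ is *centred* if the centre of its smallest circumsphere lies in the relative interior of its convex hull. Let $r(\sigma)$ be the radius of this sphere and $B_\sigma$ the open ball that it bounds. A centred set has $\operatorname{diam}\sigma\ge r(\sigma)$. It is a *critical simplex* of $Y$ if $\sigma\subseteq Y$ and $B_\sigma\cap Y=\emptyset$. Morse theory [2, 3] gives, for $Y$ in general position,

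$$
\chi_r(Y)=\sum_{\substack{\sigma\text{ critical}\\ r(\sigma)\le r}}(-1)^{\dim\sigma}
=\mathbf 1\{Y\neq\emptyset\}-\sum_{\substack{\sigma\text{ critical}\\ r(\sigma)> r}}(-1)^{\dim\sigma}.
\tag{2}
$$

Samples from a density are almost surely in general position. We use two consequences of (2). First, $|\chi_r(Y)|\le |Y|^{d+1}$. Second, if $Y$ lies in a nonempty convex set all of whose points are within distance $r_0$ of $Y$, then

$$
\chi_r(Y)=1\qquad\text{for all } r\ge r_0.
\tag{3}
$$

#### Topology of Random Geometric Complexes

Throughout, $F$ has a bounded density $f$ on $[0,1]^d$, and $X$ is drawn from $F$ unless stated otherwise. A function is *blocked* if it is constant on the cells of a partition of $[0,1]^d$ into equal cubes. The standing assumption of [1], with the norm specified in [4, (3.8)], is the following.

**Assumption 1.** The support of $F$ is convex, and $f$ is a uniform limit of blocked functions.

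Every continuous density on $[0,1]^d$ with convex support satisfies it. Under Assumption 1, Krebs, Roycraft and Polonik [4, Theorem 3.4] prove that for every finite $T$,

$$
Z_n\xrightarrow{D} Z\quad\text{on }[0,T]\text{ in the Skorokhod topology.}
\tag{4}
$$

Here $Z$ is a centred Gaussian process on $[0,\infty)$ with continuous paths, and $\operatorname{Var}Z(t)>0$ for $t>0$.

### 1.2 Previous Work

The closest results are the functional limit theorems of Thomas and Owada [5] and of [4]. Both control the curve on bounded intervals of the rescaled radius $t$. Bobrowski and Adler [2] count critical simplices at larger radii, for densities that are bounded below on a convex support. Without a lower bound the sample can have large empty regions, and deterministic estimates are of no help: for $d\ge3$, Čech complexes can have superlinear Betti numbers [6]. The limiting mean curve is studied in [7, 8].

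Our exponent is familiar from random polytopes. The convex hull of a sample whose density vanishes to order $\beta$ at the boundary of a ball has on the order of $n^{(d-1)/(d+1+2\beta)}$ facets [9]. Brunel [10] bounds the moments of the number of hull vertices for bounded densities, and Dwyer [11] counts Delaunay simplices for the uniform distribution on a ball.

The proofs borrow several standard ideas. We use a formula of Blaschke–Petkantschin type [12], the support function of the lift zonoid of Koshevoy and Mosler [13], comparison with a thinner sample in the manner of Clarkson and Shor [14], and chaining for sums of monotone processes [15, 16].

### 1.3 Our Contributions

Put

$$
D_n=\sup_{r\ge0}|\chi_r(X)-\mathbb E\chi_r(X)|=\sqrt n\,\Delta_n^\infty,\qquad 
a=\frac{d-1}{d+1+2\beta},\qquad b=\max\{1,2a\}.
$$

Note that $b=1$ exactly when $\beta\ge(d-3)/2$. We prove the following for densities on $[0,1]^d$ of Hölder order $\beta\ge 0$, where $\beta=0$ means bounded and measurable.

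1. The bound $\mathbb E D_n^2\le Cn^b$ holds uniformly on Hölder balls (Theorem 3.1). It is sharp on every sufficiently large ball (Theorem 3.5).
2. If $\beta\ge(d-3)/2$ and Assumption 1 holds, then $\Delta_n^\infty$ converges in distribution to $\sup_{t\ge0}|Z(t)|$ (Theorem 3.2).
3. If $\beta<(d-3)/2$, there is a density satisfying Assumption 1 for which $\Delta_n^\infty\to\infty$ in probability along a subsequence (Theorem 3.4).

No lower bound on the density is assumed, and no logarithm is lost at the threshold. We know of no earlier result giving the worst-case order of $D_n$.

## 2 Method

### 2.1 Setting and overview

For $\beta=0$ let $\|f\|_\beta=\sup|f|$. For $\beta>0$ put $q=\lceil\beta\rceil-1$. Then $\|f\|_\beta$ is the sum of the supremum norms of the derivatives of order at most $q$ and the $(\beta-q)$-Hölder seminorms of those of order $q$. All norms are taken on $[0,1]^d$, so $f$ need not vanish on the boundary. Let $\mathcal D(\beta,L)$ be the set of probability densities with $\|f\|_\beta\le L$.

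We write $\mu=nF$. The positive constants $c,C$ may change from line to line. In this section they depend only on $d$ and $\beta$ unless stated otherwise.

By (2), the ECC at large radii is controlled by the number of large critical simplices. We bound the second moment of this number in a box and then sum over boxes and dyadic scales. Two simplices may share vertices, so the basic estimate has to allow some vertices to be prescribed. It is easiest to prove on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$.

### 2.2 Long simplices on the sphere

Integrals over spheres are taken with respect to surface measure, which is counting measure in dimension zero.

**Lemma 2.1.** *Let $0<\delta<1$ and $\Gamma,N\ge1$. Let $g\ge0$ be a bounded Borel function on $\mathbb S^d$ such that*

$$
\int_{\partial U}(g-Nt^\beta)_+\le\frac{\Gamma}{t}\int_U g
\tag{5}
$$

*for all $0<t\le\delta$ and all open caps $U$ with $\operatorname{diam}\partial U\ge\delta$. Let $\mathcal P$ be a Poisson process with intensity $g$. Let $\eta\subset\mathbb S^d$ be an affinely independent set of $j$ points, $0\le j\le d+1$.*

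*Consider the $(d+1)$-point sets $\sigma$ with $\eta\subseteq\sigma\subseteq\eta\cup\mathcal P$ and $\operatorname{diam}\sigma\ge\delta$ that lie on the boundary of an open cap disjoint from $\mathcal P$. Their expected number is at most $CN^a$, where $C=C(d,\beta,\delta,\Gamma)$.*

*Proof.* Put $k=d+1-j$. The case $k=0$ is trivial, so let $k\ge1$.

We may assume that $g$ is continuous. Indeed, condition (5) is convex in $g$ and invariant under rotations. Averaging over small rotations therefore gives continuous functions that satisfy (5) and converge to $g$ in $L^1$. The Poisson processes then converge in total variation, and the bound passes to the limit by Fatou's lemma.

For $x\in\mathbb R^{d+1}$ write $\hat x=(x,1)$. Let $H\subseteq\mathbb R^{d+2}$ be the orthogonal complement of $\{\hat x:x\in\eta\}$, so $\dim H=k+1$. Let $y(x)$ be the orthogonal projection of $\hat x$ to $H$. For $w\in H\setminus\{0\}$ put

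$$
U_w=\{x\in\mathbb S^d:\langle w,\hat x\rangle>0\},\qquad 
S_w=\{x\in\mathbb S^d:\langle w,\hat x\rangle=0\},\qquad 
m(w)=\int_{U_w}g .
$$

Let $\mathcal W$ be the set of unit vectors $w\in H$ with $\operatorname{diam}S_w\ge\delta$. For $w\in\mathcal W$, the spherical gradient of $x\mapsto\langle w,\hat x\rangle$ has constant length $\gamma$ on $S_w$. If $w=(z,s)$, then $|z|\ge1/\sqrt2$ and $\gamma$ is $|z|$ times the radius of $S_w$. Hence $\delta/3\le\gamma\le1$. Define

$$
\rho=\gamma^{-1}\int_{S_w}g .
$$

Vectors $w$ with $\rho=0$ contribute nothing below, and we remove them from $\mathcal W$. Let $\nu$ be the probability measure on $S_w$ with density proportional to $g$, and let $\xi_1,\dots,\xi_k$ be independent with law $\nu$. Put

$$
M=\mathbb E\big[y(\xi_1)y(\xi_1)^{\mathsf T}\big],\qquad 
p=\mathbb P\big(\operatorname{diam}(\eta\cup\{\xi_1,\dots,\xi_k\})\ge\delta\big).
$$

We regard $M$ as an operator on the $k$-dimensional space $H\cap w^\perp$.

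*Step 1: an integral formula.* Almost every $(x_1,\dots,x_k)\in(\mathbb S^d)^k$ determines two unit vectors $\pm w\in H$ orthogonal to all $y(x_i)$. The cap $U_w$ misses $\mathcal P$ with probability $e^{-m(w)}$. Differentiating $\langle w,\hat x_i\rangle=0$ gives

$$
\langle dw,y(x_i)\rangle=-\langle w,d\hat x_i\rangle .
$$

So each local branch of $(x_1,\dots,x_k)\mapsto w$ has normal Jacobian $\gamma^k/|\det(y(x_1),\dots,y(x_k))|$. By the Mecke formula [12, Corollary 3.2.3] and the coarea formula, the expected number is at most

$$
\frac1{k!}\int_{\mathcal W}e^{-m}\rho^k\,
\mathbb E\Big[|\det(y(\xi_1),\dots,y(\xi_k))|\,\mathbf 1\{\operatorname{diam}(\eta\cup\{\xi_1,\dots,\xi_k\})\ge\delta\}\Big]\,dw .
$$

The determinant has second moment $k!\det M$. By Cauchy–Schwarz, the expected number is at most

$$
\int_{\mathcal W}e^{-m}I\,dw,\qquad I=\rho^k\sqrt{p\det M}.
\tag{6}
$$

*Step 2: a Jacobian with bounded integral.* The function $\Psi(w)=\int\langle w,\hat x\rangle_+\,g(x)\,dx$ is convex and positively homogeneous on $H$. Its gradient is $\int_{U_w}y\,g$, of length at most $\sqrt2\,m(w)$. Near the cone over $\mathcal W$ the function is $C^2$. For $w\in\mathcal W$ and $s>0$, its Hessian at $sw$ equals $\rho M/s$ on $H\cap w^\perp$ and annihilates $w$.

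The map $v\mapsto v+\nabla\Psi(v)$ is injective, being the gradient of a strictly convex function. It sends $\{sw:1\le s\le2,\ w\in\mathcal W,\ m(w)\le u\}$ into a ball of radius $2+\sqrt2u$. Comparing volumes gives

$$
\int_{\mathcal W\cap\{m\le u\}}J\,dw\le C(1+u)^{k+1},\qquad J=\det(\mathrm{Id}+\rho M).
\tag{7}
$$

It remains to compare $I$ with $J$.

*Step 3: a bound for small $\rho$.* Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $M$, and put $i=\max\{2-j,0\}$. We claim that $p\le C\lambda_1\cdots\lambda_i$. For $j\ge2$ the product is empty. For the other two cases, note that $|\hat x\wedge\hat x'|\ge|x-x'|$. If $j=0$, Markov's inequality gives

$$
p\le C\,\mathbb E|\hat\xi_1\wedge\hat\xi_2|^2=2C\sum_{l<l'}\lambda_l\lambda_{l'}\le C\lambda_1\lambda_2 .
$$

If $\eta=\{x_0\}$, then $|y(x)|^2=|\hat x\wedge\hat x_0|^2/2$, and so $p\le C\,\mathbb E|\xi_1-x_0|^2\le C\operatorname{tr}M\le C\lambda_1$. This proves the claim.

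Since $k-i\le d-1$, we obtain

$$
I\le C\rho^{(k-i)/2}\prod_{l\le i}(\rho\lambda_l)\prod_{l>i}(\rho\lambda_l)^{1/2}\le C(1+\rho)^{(d-1)/2}J.
\tag{8}
$$

*Step 4: a bound for large $\rho$.* Suppose that $I>0$ and $\rho\ge12\Gamma\delta^{-2}(1+m)$. Consider

$$
E=\{v\in H\cap w^\perp:\langle M^{-1}v,v\rangle\le2k\},\qquad A=\{x\in S_w:y(x)\in E\}.
$$

Then $\operatorname{vol}_kE\le C\sqrt{\det M}$, and $\nu(A)\ge1/2$ by Markov's inequality. Apply (5) with $t=12\Gamma(1+m)/(\delta\rho)\le\delta$. Its right-hand side is at most $\gamma\rho/4$, whereas $\int_Ag\ge\gamma\rho/2$. Therefore

$$
\operatorname{area}A\ge\frac{\gamma\rho}{4Nt^\beta}.
\tag{9}
$$

We now bound this area from above. Conditionally on the event defining $p$, the sum $\sum_l\langle M^{-1}y(\xi_l),y(\xi_l)\rangle$ has mean at most $k^2/p$. Hence some outcome in that event has all $y(\xi_l)$ in $\sqrt{k/p}\,E$. The points of $\eta$ have $y=0$. Fix $x'\in A$. Since the outcome has diameter at least $\delta$, it contains a point $x''\in S_w$ with

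$$
|x'-x''|\ge\delta/2,\qquad y(x'')\in\sqrt{k/p}\,E .
$$

Define the convex sets

$$
E'=\operatorname{conv}(E\cup\{y(x'')\}),\qquad Q=\{x\in\operatorname{conv}S_w:y(x)\in E'\}.
$$

We have $\operatorname{vol}_kE'\le Cp^{-1/2}\operatorname{vol}_kE$, because $E'\subseteq E+[0,y(x'')]$.

The cone $\{s\hat x:x\in Q,\ 0\le s\le1\}$ has height at least $1$. It lies in $w^\perp=(H\cap w^\perp)\oplus H^\perp$, inside the product of $E'$ with a ball of radius $\sqrt2$. Thus

$$
\operatorname{vol}_dQ\le C\operatorname{vol}_kE'\le C\sqrt{\det M/p}.
$$

On the other hand, $Q$ contains all segments from $x'$ to $A$. If $R_w\le1$ is the radius of $S_w$, their union has volume

$$
\frac1{2dR_w}\int_A|x-x'|^2\,dx .
$$

The same holds for $x''$. As $|x-x'|^2+|x-x''|^2\ge\delta^2/8$, we get $\operatorname{area}A\le C\operatorname{vol}_dQ$. Together with (9), this yields $\sqrt p\le CNt^\beta\rho^{-1}\sqrt{\det M}$. Hence

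$$
I\le CNt^\beta\rho^{-1}\det(\rho M)\le CN(1+m)^\beta\rho^{-1-\beta}J.
\tag{10}
$$

*Step 5: conclusion.* Use (8) if $\rho\le12\Gamma\delta^{-2}(1+m)N^{2/(d+1+2\beta)}$, and (10) otherwise. In both cases

$$
I\le C(1+m)^{(d-1)/2}N^aJ .
$$

Insert this in (6), split the integral according to the integer part of $m$, and apply (7). ∎

### 2.3 Large critical simplices in a box

Let $R\subseteq[0,1]^d$ be a closed axis-parallel box, each of whose sides has length $h$ or $2h$. Let $L_R$ be a number with the following property: for every $x\in R$ there is a polynomial $P_x$ of degree at most $\beta$ with

$$
|f(x')-P_x(x')|\le L_R|x'-x|^\beta\qquad(x'\in R).
\tag{11}
$$

Here $0^0=1$. By Taylor's theorem we can always take $L_R=C\|f\|_\beta$. Put

$$
N_R=nL_Rh^{d+\beta},\qquad m_R=\min_{z\in R}\mu\big(B_{h/4}(z)\cap R\big).
$$

**Lemma 2.2.** *Let $Y$ be either $X$ or a Poisson process with intensity measure $\mu$. Let $K_R$ be the number of critical simplices of $Y\cap R$ with radius at least $h/4$. Then*

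$$
\mathbb EK_R^2\le Ce^{-m_R/4}(1+N_R)^{2a}.
$$

*Proof.* Translate and dilate so that $h=1$ and the origin is a corner of $R$. The density $f_R$ of $\mu$ on $R$ then satisfies (11) with constant $N_R$.

Suppose that $x\in R$ and that $B\subseteq R\cap B_s(x)$ is a ball of radius at least $cs$. The equivalence of norms on polynomials of bounded degree gives $|P_x(x)|\le Cs^{-d}\int_B|P_x|$. Hence

$$
f_R(x)\le Cs^{-d}\int_Bf_R+CN_Rs^\beta .
\tag{12}
$$

In particular, $\sup f_R\le C(m_R+N_R)$.

*Step 1: extension beyond the box.* Tile $\mathbb R^d$ by repeated reflections of $R$, and let $\Pi:\mathbb R^d\to R$ be the folding map. It is $1$-Lipschitz, isometric on each tile, and the identity on $R$. Define

$$
\phi(x)=(1-\operatorname{dist}(x,R))_+^{\beta+1},\qquad g_0=3^{-d-1}\,\phi\cdot(f_R\circ\Pi).
$$

The function $g_0$ is supported on $3^d$ tiles, and $\Pi$ maps every ball centred in $R$ into itself. Therefore

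$$
\int_Bg_0\le\tfrac13\,\mu(B\cap R)\qquad\text{for every ball $B$ centred in }R.
\tag{13}
$$

Now let $B$ be any ball of radius $s\le1$, and let $x\in\partial B$. The ball $B$ contains a ball of radius $cs$ lying in one tile. Apply (12) to the image of this smaller ball under $\Pi$ and to the point $\Pi x$. Since $\phi(x)\le C\inf_B\phi+Cs^\beta$, this gives

$$
g_0(x)\le Cs^{-d}\int_Bg_0+C(m_R+N_R)s^\beta .
\tag{14}
$$

*Step 2: passage to the sphere.* Inverse stereographic projection $\Phi:\mathbb R^d\to\mathbb S^d$ maps balls to caps and preserves affine independence. On bounded sets it is bi-Lipschitz. Let $g$ be the density of the image of $g_0(x)\,dx$ under $\Phi$. Choose $\delta=\delta(d)$ so small that both of the following hold:

- points of $R$ at distance at least $1/4$ have images at distance at least $\delta$;
- for $t\le\delta$, every cap of geodesic radius $t/2$ whose closure meets the support of $g$ is the image of a ball of radius $s\le1$, with $s$ comparable to $t$.

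Let $U$ be a cap with $\operatorname{diam}\partial U\ge\delta$. For $x\in\partial U$, let $U_x\subseteq U$ be the cap of radius $t/2$ touching $\partial U$ at $x$. By (14),

$$
(g(x)-Nt^\beta)_+\le Ct^{-d}\int_{U_x}g,\qquad N=C(1+m_R+N_R).
$$

A given point of $U$ belongs to $U_x$ only for $x$ in a set of area at most $Ct^{d-1}$. Integrating over $x\in\partial U$ proves (5) with $\Gamma=C$.

*Step 3: prescribed vertices.* For a finite set $\sigma\subset R$ put $e(\sigma)=e^{-\mu(B_\sigma\cap R)/3}$ if $\sigma$ is centred and $r(\sigma)\ge1/4$, and $e(\sigma)=0$ otherwise. We claim that for every affinely independent $\eta\subset R$, possibly empty, and every $0\le q\le d+1$,

$$
\int_{R^q}e(\eta\cup\tau)\,\mu^q(d\tau)\le CN^a .
\tag{15}
$$

Let $\mathcal P_0$ be a Poisson process with intensity $g_0$. On $R$ we have $f_R=3^{d+1}g_0$. By (13) and the Mecke formula, the left-hand side of (15) is at most $C$ times the expected number of critical simplices $\sigma$ of $\mathcal P_0\cup\eta$ with $\eta\subseteq\sigma\subset R$ and $r(\sigma)\ge1/4$.

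If $\mathcal P_0\cup\eta$ has at most $d+1$ points, there are at most $2^{d+1}$ such simplices. Otherwise the convex hull of $\Phi(\mathcal P_0\cup\eta)$ is almost surely a simplicial $(d+1)$-polytope. Each $\Phi(\sigma)$ lies on a supporting hyperplane, and hence in a facet. This facet contains $\Phi(\eta)$, has diameter at least $\delta$, and cuts off an empty cap. Its vertex set has $2^{d+1}$ subsets. Lemma 2.1 now gives (15).

*Step 4: the second moment.* The number $K_R^2$ counts ordered pairs $(\sigma,\sigma')$. Write $\eta=\sigma\cap\sigma'$ and $\tau=\sigma'\setminus\sigma$. All other points of $Y$ must avoid $O=(B_\sigma\cup B_{\sigma'})\cap R$. In both sampling schemes this has probability at most $e^{2d+2}e^{-\mu(O)}$.

The centre of $B_\sigma$ lies in $R$. So $\mu(O)$ is at least each of $m_R$, $\mu(B_\sigma\cap R)$ and $\mu(B_{\sigma'}\cap R)$, and

$$
e^{-\mu(O)}\le e^{-m_R/3}\,e(\sigma)\,e(\eta\cup\tau).
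$$

Integrate first over $\tau$ and then over $\sigma$, using (15) each time. Summing over the boundedly many sizes and overlap patterns gives

$$
\mathbb EK_R^2\le Ce^{-m_R/3}(1+m_R+N_R)^{2a}\le Ce^{-m_R/4}(1+N_R)^{2a}. \qquad ∎
$$

### 2.4 Summation over boxes and scales

Let $h\in\{\frac12,\frac14,\frac18,\dots\}$, and divide $[0,1]$ into intervals $I_1,\dots,I_{1/h}$ of length $h$. Give the sign $+1$ to the intervals $I_i\cup I_{i+1}$ with $1\le i<1/h$, and the sign $-1$ to the intervals $I_i$ with $1<i<1/h$. Let $\mathcal R_h$ be the family of $d$-fold products of these intervals, and let $\operatorname{sgn}R$ be the product of their signs.

Consider a nonempty subset of $[0,1]$ of diameter less than $h$ that avoids the division points. The signs of the intervals containing it add up to $1$. Applying this to each coordinate of each simplex gives, almost surely,

$$
\chi_r(X)=\sum_{R\in\mathcal R_h}\operatorname{sgn}R\cdot\chi_r(X\cap R)\qquad(r<h/2).
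\tag{16}
$$

For $h=1/2$ the only box is $[0,1]^d$, and (16) holds for every $r$.

**Lemma 2.3.** *Let $J=[r_0,r_1)$ be an interval on which (16) holds. Let $V_R(Y)$ be the sum of $|\chi_{r_0}(Y\cap R)|$ and the total variation of $r\mapsto\chi_r(Y\cap R)$ on $J$. Suppose that $\mathbb EV_R(Y)^2\le v_R$ for both choices of $Y$ in Lemma 2.2. Then*

$$
\mathbb E\sup_{r\in J}|\chi_r(X)-\mathbb E\chi_r(X)|^2\le C\sum_{R\in\mathcal R_h}v_R .
$$

*Proof.* First let $\xi_i$ be finitely many independent nondecreasing right-continuous processes on $J$, with $0\le\xi_i\le V_i$. Then

$$
\mathbb E\sup_r\Big|\sum_i(\xi_i(r)-\mathbb E\xi_i(r))\Big|^2\le C\sum_i\mathbb EV_i^2 .
\tag{17}
$$

To see this, symmetrize with random signs and condition on the processes and on $V=(V_i)$. The function $\omega=\sum_iV_i\xi_i$ takes values in $[0,|V|^2]$, and monotonicity gives

$$
\sum_i(\xi_i(r)-\xi_i(s))^2\le|\omega(r)-\omega(s)|.
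$$

So the set of vectors $(\xi_i(r))_i$ is covered by $1+\varepsilon^{-2}$ Euclidean balls of radius $\varepsilon|V|$. The chaining inequality for sub-Gaussian processes [16, Section 2.2] gives (17). By the Jordan decomposition, (17) extends to processes whose absolute initial value plus total variation is at most $V_i$.

Split $\mathcal R_h$ into at most $3^d$ families of boxes with disjoint interiors. Each family has at most three boxes with $F(R)>1/4$, and each of these contributes a term with second moment at most $4v_R$. The remaining boxes of the family can be divided into at most four groups, each of total mass at most $1/2$.

Let $O$ be the union of one group. For the Poisson process, the restrictions to its boxes are independent, so (17) applies. Relative to the Poisson law on $O$, the law of $X\cap O$ has density

$$
\frac{\mathbb P(\mathrm{Poi}(n-nF(O))=n-i)}{\mathbb P(\mathrm{Poi}(n)=n)}
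$$

on configurations of $i$ points. By Stirling's formula this is bounded by an absolute constant. Hence (17) also holds for $X$, with centring at the Poisson mean. Centring at the mean under $X$ instead costs a factor of at most $4$, by Jensen's inequality. Adding the boundedly many contributions to (16) proves the lemma. ∎

The next lemma is a packing estimate of Whitney type. It prevents the loss of a logarithm when $d=3$ and $\beta=0$. Put $\theta_R=e^{-m_R/4}\,\mathbf 1\{\mu(R)\ge1\}$.

**Lemma 2.4.** *We have $\displaystyle\sum_h\sum_{R\in\mathcal R_h}\theta_R\,h^d\le C$.*

*Proof.* Let $\mathcal Q$ be a Poisson process with intensity measure $\mu/4$, and let $z_R$ attain the minimum defining $m_R$. Call $R$ *porous* if $\mathcal Q$ meets $R$ but misses $B_{h/4}(z_R)\cap R$.

Opposite corners of $R$ are the centres of disjoint balls of radius $h/4$, so $m_R\le\mu(R)/2$. It follows that $R$ is porous with probability at least $(1-e^{-1/8})\theta_R$.

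A porous box contains a ball of radius $ch$ on which $ch\le\operatorname{dist}(\cdot,\mathcal Q)\le2\sqrt d\,h$. A given point of the cube satisfies these inequalities for at most $C$ values of $h$. It also lies in at most $C$ boxes of each $\mathcal R_h$. Hence the sum of $h^d$ over all porous boxes is at most $C$. Now take expectations. ∎

## 3 Size of the test statistic

### 3.1 A uniform upper bound

Put $J_h=[h/4,h/2)$ for $h<1/2$, and $J_{1/2}=[1/8,\infty)$. On $J_h$, formula (2) gives $V_R\le1+2K_R$. If $\mu(R)<1$, then $\mathbb EK_R^2\le\mathbb E\,4^{|Y\cap R|}\le e^3$. For the other boxes we use Lemma 2.2 together with $(1+N_R)^{2a}\le C(1+N_R^b)$. Lemma 2.3 then yields

$$
\mathbb E\sup_{r\in J_h}|\chi_r(X)-\mathbb E\chi_r(X)|^2\le Ch^{-d}+C\sum_{R\in\mathcal R_h}\theta_R\big(nL_Rh^{d+\beta}\big)^b .
\tag{18}
$$

From now on, constants may also depend on a bound $L$ for $\|f\|_\beta$.

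**Theorem 3.1.** *For all $d\ge1$, $\beta\ge0$ and $L\ge1$ there is a constant $C$ such that*

$$
\mathbb ED_n^2\le Cn^b\qquad\text{for all }n\ge1\text{ and all }f\in\mathcal D(\beta,L).
$$

*Proof.* Let $h_*\le1/2$ be the largest dyadic scale with $nh_*^d\le1$. Then $h_*^{-d}\le2^dn$.

On the interval $[0,h_*/2)$ we have $V_R\le2^{|Y\cap R|}$. So $\mathbb EV_R^2\le e^{3\mu(R)}\le C$ for $R\in\mathcal R_{h_*}$. By Lemma 2.3, this interval contributes at most $Cn$.

The remaining radii are covered by the intervals $J_h$ with $h\ge h_*$. Sum (18) over these scales. The terms $h^{-d}$ add up to at most $Cn$. Since $(nL_Rh^{d+\beta})^b\le Cn^bh^d$, Lemma 2.4 bounds the other terms by $Cn^b$. ∎

### 3.2 Case $\beta\ge(d-3)/2$

**Theorem 3.2.** *Let $\beta\ge\max\{0,(d-3)/2\}$. Suppose that $\|f\|_\beta<\infty$ and that Assumption 1 holds. Then*

$$
\lim_{T\to\infty}\limsup_{n\to\infty}\ \mathbb E\sup_{t\ge T}Z_n(t)^2=0 .
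\tag{19}
$$

*Consequently $Z(t)\to0$ almost surely as $t\to\infty$, and*

$$
\Delta_n^\infty\xrightarrow{D}\sup_{t\ge0}|Z(t)|,\qquad 
\lim_{T\to\infty}\limsup_{n\to\infty}\mathbb P(\Delta_n^\infty\ne\Delta_n^T)=0 .
$$

*Proof.* Here $b=1$. Fix a small dyadic $h_0$. Cover the support of $F$ by finitely many balls of radius $h_0/10$ centred in it. Each has positive mass, so all of them meet $X$ except with exponentially small probability. In that case $\chi_r(X)=1$ for $r\ge h_0/4$, by (3). Since $|\chi_r(X)|\le n^{d+1}$, we get

$$
\mathbb E\sup_{r\ge h_0/4}|\chi_r(X)-\mathbb E\chi_r(X)|^2\longrightarrow0 .
\tag{20}
$$

The radii between $Tn^{-1/d}$ and $h_0/4$ are covered by the $J_h$ with $Tn^{-1/d}\le h\le h_0$. By (18),

$$
\mathbb E\sup_{t\ge T}Z_n(t)^2\le CT^{-d}+C\sum_{h\le h_0}\sum_{R\in\mathcal R_h}\theta_RL_Rh^{d+\beta}+o(1).
$$

If $\beta>0$, Lemma 2.4 bounds the double sum by $Ch_0^\beta$.

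If $\beta=0$, choose a blocked function within $\varepsilon$ of $f$. For boxes that avoid the hyperplanes separating its blocks, (11) holds with $L_R=\varepsilon$. There are at most $C_\varepsilon h^{1-d}$ other boxes in $\mathcal R_h$. By Lemma 2.4, the double sum is at most $C\varepsilon+C_\varepsilon h_0$.

In both cases the double sum can be made arbitrarily small, uniformly in $n$. This proves (19).

By (4), Fatou's lemma and monotone convergence, (19) implies $\mathbb E\sup_{t\ge T}Z(t)^2\to0$. The supremum decreases in $T$, so $Z(t)\to0$ almost surely. The convergence in distribution follows from (4) and (19), because

$$
0\le\Delta_n^\infty-\Delta_n^T\le\sup_{t\ge T}|Z_n(t)| .
$$

Finally, for $T\ge1$ the event $\Delta_n^\infty\ne\Delta_n^T$ forces $\sup_{t\ge T}|Z_n(t)|>|Z_n(1)|$. The last assertion follows from (19), since $Z_n(1)$ has a nondegenerate normal limit. ∎

### 3.3 Case $\beta<(d-3)/2$

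Now $d\ge4$. We place two arrays of thin plates opposite each other, so that many holes are present at one radius. A rarely visited ball between the arrays acts as a switch that fills all the holes.

Write $x=(x',x_d)$, let $0<\ell\le1/10$, and put $G_\ell=\{p\in\ell\mathbb Z^{d-1}:|p|\le1/2\}$. For $p\in G_\ell$ define

$$
A_p^\pm=\{x:|x'-p|\le\ell/10,\ \ 1\le\pm x_d\le1+\ell^2/40\}.
$$

Let $A^\pm=\bigcup_pA_p^\pm$, $A_0=B_{1/4}(0)$ and $r_\ell=\sqrt{1+\ell^2/10}$.

**Lemma 3.3.** *Let $Y\subset A_0\cup A^+\cup A^-$ be finite. Let $W$ be the number of $p$ for which $Y$ meets both $A_p^+$ and $A_p^-$. If $Y$ meets $A_0$, then $\chi_{r_\ell}(Y)=1$. Otherwise*

$$
\chi_{r_\ell}(Y)=\mathbf 1\{Y\cap A^+\ne\emptyset\}+\mathbf 1\{Y\cap A^-\ne\emptyset\}-W .
$$

*Proof.* The set $A_0\cup A^\pm$ lies in the unit ball around $(0,\pm1/2)$. The set $A_0\cup A_p^+\cup A_p^-$ lies in the ball of radius $r_\ell$ around $(p,0)$, because $(1+\ell^2/40)^2+\ell^2/100\le r_\ell^2$. For $p\ne q$, the squared distance between $A_p^+$ and $A_q^-$ is at least $4+0.64\,\ell^2>4r_\ell^2$.

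Hence the simplices of $\mathcal C_{r_\ell}(Y)$ are exactly the nonempty subsets of $Y$ contained in $A_0\cup A^+$, in $A_0\cup A^-$, or in some $A_0\cup A_p^+\cup A_p^-$.

If $Y$ meets $A_0$, the complex is a cone. Otherwise each occupied array spans a full simplex and contributes $1$. The simplices meeting both $A_p^+$ and $A_p^-$ contribute $-1$ in total whenever both plates are occupied. ∎

Fix smooth probability densities $\psi$ and $\psi_0$, supported in $\{|x'|\le1/10,\ 0\le x_d\le1/40\}$ and in $A_0$ respectively. Define

$$
u_\ell(x)=\ell^{2\beta}\sum_{p\in G_\ell}\sum_\pm\psi\Big(\frac{x'-p}{\ell},\frac{\pm x_d-1}{\ell^2}\Big)+\ell^{d+1+2\beta}\psi_0(x).
$$

This function is supported in $B_2(0)$. Each plate, as well as $A_0$, has mass $\ell^{d+1+2\beta}$, so the total mass tends to $0$ with $\ell$. The derivatives of order $i$ are bounded by $C_i\ell^{2\beta-2i}$. Hence the Hölder norm of order $\beta$ on $\mathbb R^d$ is bounded uniformly in $\ell$.

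Suppose that each of $n$ independent points falls into each plate, and into $A_0$, with probability $(\log2)/n$. Let $Y$ be the set of points that fall into one of these sets. Let $n\to\infty$ and $\ell\to0$. Then $A_0$ is empty with probability tending to $1/2$. One given pair of plates is occupied with probability tending to $1/4$, and two given pairs with probability tending to $1/16$. By Chebyshev's inequality, $W/|G_\ell|\to1/4$ in probability.

By Lemma 3.3, the bounded variable $\chi_{r_\ell}(Y)/|G_\ell|$ therefore converges in law to the uniform distribution on $\{0,-1/4\}$. Thus

$$
\frac{|\chi_{r_\ell}(Y)-\mathbb E\chi_{r_\ell}(Y)|}{|G_\ell|}\longrightarrow\frac18\quad\text{in probability.}
\tag{21}
$$

**Theorem 3.4.** *Let $0\le\beta<(d-3)/2$, and let $\varepsilon_n$ be a positive sequence tending to $0$. There are a continuous density $f$ with support $[0,1]^d$ and $\|f\|_\beta<\infty$, and a sequence $n_k\to\infty$, such that*

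$$
\mathbb P\big(D_{n_k}\ge\varepsilon_{n_k}n_k^{a}\big)\longrightarrow1 .
$$

*This density satisfies Assumption 1. Since $a>1/2$, the choice $\varepsilon_n=1/\log(n+1)$ gives $\Delta_{n_k}^\infty\to\infty$ in probability.*

*Proof.* Let $s_k=100^{-k}$ and $z_k=(3s_k,\frac12,\dots,\frac12)$. Let $Q_k$ be the part of the unit cube where the first coordinate is at least $10s_k$. Set

$$
v_k(x)=c_k\,u_{\ell_k}\big((x-z_k)/s_k\big),
$$

where $c_k>0$ is so small that $\|v_k\|_\beta\le2^{-k-2}$ for every choice of $\ell_k$. The support of $v_k$ lies in $Q_{k+1}$, at distance at least $5s_k$ from $Q_k$.

Let $\zeta_k\ge0$ be a smooth function of the first coordinate that is positive exactly where this coordinate exceeds $10s_k$. We take it so small that $\|\zeta_k\|_\beta\le2^{-k-2}$. Our density is

$$
f=\tau\zeta_1+\sum_{k\ge1}(\zeta_k+v_k),
$$

where $\tau>0$ is chosen last, to make the integral equal to $1$. This is possible because the series has integral at most $1/2$. The density is continuous, has finite Hölder norm, and is positive wherever the first coordinate is positive. We regard each sample point as drawn from one of the summands.

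Start with $n_0=1$. At stage $k$, first scale $\zeta_k$ down until $\int\zeta_k\le2^{-k-1}n_{k-1}^{-d-3}$. Fix a finite cover of $Q_k$ by balls of radius $s_k/4$ centred in $Q_k$. For an integer $n=n_k>n_{k-1}$, define $\ell_k$ by

$$
n\,c_ks_k^d\,\ell_k^{d+1+2\beta}=\log2 ,
$$

and put $r=s_kr_{\ell_k}$. Then $|G_{\ell_k}|\ge c_k'n^a$ for some $c_k'>0$ independent of $n$. Let $Y$ be the set of sample points drawn from $v_k$. Choose $n$ so large that $\ell_k\le1/10$ and the following hold:

1. $\int v_k\le2^{-k-1}n_{k-1}^{-d-3}$.
2. With probability at least $1-n^{-d-2}$, every ball of the cover contains a point drawn from $\zeta_k$.
3. With probability at least $1-1/k$, we have $|\chi_r(Y)-\mathbb E\chi_r(Y)|\ge\varepsilon_nn^a+6$.

Condition 3 can be met by (21). None of the conditions depends on $\tau$ or on later stages.

Now consider a sample of size $n=n_k$ from $f$. The summands of index greater than $k$ have total mass at most $n^{-d-3}$. The remaining summands other than $v_k$ are supported in $Q_k$. So, outside an event of probability $2n^{-d-2}$, the set $X\setminus Y$ lies in $Q_k$, and every point of $Q_k$ is within $s_k/2$ of it.

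In that case $\chi_r(X\setminus Y)=1$ by (3). Moreover, no edge joins $Y$ to $X\setminus Y$, because $2r<5s_k$. Hence

$$
\chi_r(X)=1+\chi_r(Y).
$$

On the exceptional event the two sides differ by at most $3n^{d+1}$, so their expectations differ by at most $6/n$. Condition 3 now gives $D_n\ge\varepsilon_nn^a$ with probability at least $1-1/k-2n^{-d-2}$. ∎

*Remark.* The factor $\varepsilon_n$ cannot be omitted. If $b>1$, the scales $h\le h_0$ contribute at most $Cn+Cn^bh_0^{d(b-1)}$ in the proof of Theorem 3.1. Together with (20), this gives $\mathbb ED_n^2=o(n^{2a})$ for each fixed density with convex support and $\|f\|_\beta<\infty$.

Over a Hölder ball, no such factor is lost.

**Theorem 3.5.** *For all $d\ge1$ and $\beta\ge0$ there are $L_0$ and $c>0$ such that, for $L\ge L_0$ and all sufficiently large $n$,*

$$
\sup_{f\in\mathcal D(\beta,L)}\mathbb ED_n^2\ge cn^b .
$$

*Proof.* If $b=1$, apply (4) at $t=1$ to the uniform density.

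If $b>1$, use only the first stage of the previous construction. That is, take $f=\tau\zeta_1+v_1$ with $n_1=n$. The number $\tau$ stays between two positive constants, so $\|f\|_\beta$ is bounded independently of $n$. As before, $\chi_r(X)=1+\chi_r(Y)$ except with exponentially small probability. By (21), $D_n\ge|G_{\ell_1}|/9\ge cn^a$ with probability tending to $1$. ∎

### 3.4 Properties of the test without a cut-off

For $0<\alpha<1$, let $t_{\alpha,n}$ be the smallest $t$ with $\mathbb P_F(\Delta_n^\infty>t)\le\alpha$. The test rejects when $\Delta_n^\infty>t_{\alpha,n}$. Theorem 3.1 and Markov's inequality give

$$
t_{\alpha,n}\le C\alpha^{-1/2}n^{(b-1)/2}\qquad\text{for }f\in\mathcal D(\beta,L).
\tag{22}
$$

Thus the critical values are bounded when $\beta\ge(d-3)/2$. For the density of Theorem 3.4 with $\varepsilon_n=1/\log(n+1)$, they tend to infinity along $n_k$ at every level $\alpha$. Along this subsequence, any fixed threshold rejects the true null hypothesis with probability tending to $1$.

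With the exact critical values, the test remains consistent against the alternatives below, in every dimension.

**Corollary 3.6.** *Let $F$ and $G$ have densities in $\mathcal D(\beta,L)$, and suppose that $S_n=\sup_r|\mathbb E_F\chi_r(X)-\mathbb E_G\chi_r(X)|>0$. Then the type II error against $G$ is at most $Cn^b/(\alpha S_n^2)$. In particular, it tends to $0$ for bounded densities $f,g$ on $[0,1]^d$ such that $\int_{\{f\ge s\}}f\ne\int_{\{g\ge s\}}g$ for some $s>0$.*

*Proof.* If $S_n<2\sqrt n\,t_{\alpha,n}$, then by (22) the stated bound exceeds $1$ for a suitable $C$. Otherwise, acceptance forces the ECC to deviate from its mean under $G$ by at least $S_n/2$. Apply Theorem 3.1 and Markov's inequality.

For the last assertion we use [8, Theorem 1.1]. It states that two bounded densities have the same limiting curve $\lim_n n^{-1}\mathbb E\chi_{tn^{-1/d}}(X)$ exactly when the above integrals agree for all $s>0$. Hence $\liminf S_n/n>0$, while $b<2$. ∎

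## 4 Discussion

For densities on a cube that satisfy Assumption 1, the cut-off in the TopoTest statistic can be removed once the density has $(d-3)/2$ derivatives in the Hölder sense, and no smaller order suffices for all densities. Assumption 1 alone is therefore enough exactly for $d\le3$. Together with a Lipschitz condition it is enough exactly for $d\le5$. Densities that are smooth on the closed cube and have convex support, such as products of beta densities with integer parameters, are covered in every dimension.

Below the threshold, the obstruction comes from large radii. On the order of $n^a$ holes can depend on the presence of one sample point, and for $a>1/2$ this outweighs the Gaussian fluctuations of the thermodynamic regime. Monte Carlo calibration at the actual sample size, as in [1], still controls the type I error. What fails is the boundedness of the critical value, and with it the Gaussian approximation.

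The lower bounds are worst-case statements, and our examples are built for that purpose. We have not treated distributions with unbounded support or the two-sample permutation test.
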